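\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Nonuniform Berry-Esseen bounds for martingales with limited memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For martingales with unit quadratic characteristic that satisfy the conditional Bernstein condition with parameter $\epsilon$, the worst rate in the central limit theorem is $\epsilon|\log\epsilon|$. We ask how much such a martingale must remember in order to produce the logarithm. We prove a nonuniform Berry-Esseen bound in which $|\log\epsilon|$ is replaced by a measure of memory. If the martingale is driven by a Markov chain and its conditional variances are nonrandom, the memory is at most the largest mutual information between consecutive states. No mixing or stationarity is assumed. If, moreover, the chain has $N$ states, the largest possible error at a fixed point $x$ is asymptotic to $\frac{2}{\pi\sqrt e}\,e^{-x^2/2}\,\epsilon\log\min\{N,1/\epsilon\}$ as $\min\{N,1/\epsilon\}\to\infty$. If the information is only required to be bounded halfway through the process, the sharp rate is $\epsilon\sqrt{|\log\epsilon|}$. We give applications to linear regression and to stationary noise.
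\end{abstract}

\noindent\textbf{AMS Subject Classification:} 60G42; 60F05; 60F10; 60J05; 94A17; 62J05

\section{Introduction}

Let $(\xi_i,\F_i)_{i=1,\dots,n}$ be square integrable martingale differences on a probability space $(\Omega,\F,\P)$. Put
\[
S_k=\sum_{i=1}^k\xi_i,\qquad \langle S\rangle_k=\sum_{i=1}^k\E[\xi_i^2|\F_{i-1}],\qquad
D(S_n)=\sup_{x\in\R}\big|\P(S_n\le x)-\Phi(x)\big|,
\]
where $\Phi$ is the standard normal distribution function. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Dependence on a parameter is shown by a subscript. We work with two standard conditions.
\begin{description}
\item[(A1)] For some $\epsilon\in(0,1/2]$, all $k\ge2$ and all $1\le i\le n$,
\[
\big|\E[\xi_i^k|\F_{i-1}]\big|\le\tfrac12k!\,\epsilon^{k-2}\,\E[\xi_i^2|\F_{i-1}]\quad\text{a.s.}
\]
\item[(A2)] For some $\delta\in[0,1/2]$, we have $|\langle S\rangle_n-1|\le\delta^2$ a.s.
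\end{description}
For normalized sums of independent variables, (A1) and the Berry-Esseen theorem give $D(S_n)\le C\epsilon$.

Martingales behave differently. Bolthausen (1982) found that the rate can be as slow as $n^{-1/2}\log n$ when $|\xi_i|\le C/\sqrt n$ and $\langle S\rangle_n=1$. For later work on such rates, see El Machkouri and Ouchti (2007), Fan (2019) and Dedecker, Merlev\`ede and Rio (2022). Under (A1) and (A2), Fan, Grama and Liu (2013) proved that $D(S_n)\le C(\epsilon|\log\epsilon|+\delta)$. The same authors (2017) obtained the nonuniform bound
\begin{equation}\label{FGL}
\big|\P(S_n\le x)-\Phi(x)\big|\le C(1+x^2)\Big(\epsilon|\log\epsilon|+\frac{\delta}{1+|x|}\Big)\exp\Big\{-\frac{\widehat x^2}2\Big\},
\end{equation}
where
\begin{equation}\label{xhat}
\widehat x=\frac{2|x|/\sqrt{1+\delta^2}}{1+\sqrt{1+2|x|\epsilon/(1+\delta^2)}}.
\end{equation}
They applied it to linear regression with martingale noise of constant conditional variance.

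The logarithm is known to disappear under two kinds of further assumptions. The first prescribes the conditional third moments; see Bolthausen (1982) and Renz (1996). The second is quantitative weak dependence. For inhomogeneous Markov chains, Dolgopyat and Hafouta (2023) obtained the classical rate under uniform ellipticity, Hafouta (2022) gave nonuniform versions with polynomial weights, and Hafouta and Williams (2025) replaced ellipticity by $\phi$-mixing.

A martingale produces the logarithm by watching its own partial sum and choosing the skewness of its next step accordingly. The noise of a regression model, driven by a few hidden regimes, seems unable to do this, however slowly the regimes mix. This suggests a question that, to our knowledge, has not been considered: \emph{how much must a martingale remember in order to produce the logarithm?}

We define the memory $H$ of a martingale in Section~\ref{sec2}. It never exceeds $|\log\epsilon|$. If the martingale is driven by a Markov chain $(X_k)$ and its conditional variances are nonrandom, then $H\le\max_kI(X_{k-1};X_k)$, where $I$ is the mutual information. In particular, $H\le\log N$ for such a martingale with $N$ states. Our main result states that, under (A1) and (A2), for all $\gamma>0$ and $x\in\R$,
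\begin{equation}\label{main}
\big|\P(S_n\le x)-\Phi(x)\big|\le\Big[(c_*+\gamma)\,\epsilon H+C_\gamma\Big((1+x^2)\epsilon+(1+|x|)\delta\Big)\Big]\exp\Big\{-\frac{\widehat x^2}2\Big\},
\end{equation}
where
\[
c_*=\frac{2}{\pi\sqrt e}=0.386\ldots
\]
The constant $c_*$ is the best possible at every $x$. We also determine the exact rate when the information is restricted at one time only.

Inequality \eqref{main} goes beyond the results above in three respects. First, it contains both \eqref{FGL} and the classical rate $\epsilon$, and it is asymptotically sharp between them. Second, it gives the classical rate with no condition on the third moments other than (A1), and with no mixing, ellipticity or ergodicity. The Markov chain results just quoted do not need the martingale property or (A2), so they neither imply nor follow from ours. Third, the state space is arbitrary and the constants do not depend on the chain.

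The proof starts from Lindeberg's method, as in Bolthausen (1982), and writes the error as an integral over spatial scales. A scale contributes only if the states determine the increments of the martingale at about that scale, and each such scale uses a separate part of the memory. Adding up information over time scales is an idea from memory lower bounds for data streams; see Braverman, Garg and Woodruff (2020).

Section~\ref{sec2} contains the results and Section~\ref{sec3} the applications. They are proved in Sections~\ref{sec4} and~\ref{sec5}. The estimates that do not involve memory are proved in the Appendix.

\section{Main Results}\label{sec2}

We allow $\F_0$ to be nontrivial, and we describe what the martingale remembers by a sequence of states.
\begin{description}
\item[(A3)] There is an adapted sequence $(X_k)_{k=0,\dots,n}$, with values in a standard Borel space, such that the conditional law of $(\xi_k,X_k)$ given $\F_{k-1}$ depends only on $k$ and $X_{k-1}$.
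\end{description}
By itself this is no restriction. One may let $X_k$ consist of $\xi_1,\dots,\xi_k$ and $\langle S\rangle_1,\dots,\langle S\rangle_{(k+1)\wedge n}$ and pass to the filtration of $(X_k)$, which preserves (A1) and (A2). We say that the martingale \emph{has $N$ states} if (A3) holds and each $X_k$ takes at most $N$ values.

Time is measured by the quadratic characteristic. For $0\le t<1-\delta^2$, set
\[
\tau(t)=\max\{k:\langle S\rangle_k\le t\},\qquad Z_t=\big(\tau(t),\langle S\rangle_{\tau(t)},X_{\tau(t)}\big).
\]
The mutual information $I(U;V)$ is the relative entropy of the law of $(U,V)$ with respect to the product of its marginals. All logarithms are natural. With $\sup\emptyset=0$, we define the \emph{memory} by
\begin{equation}\label{defH}
H=\inf_{m=1,2,\dots}\Big(\frac12\log m+H_m\Big),\qquad
H_m=\sup_{0\le t\le 1/2-12m\epsilon^2}I\big(Z_t;Z_{t+12m\epsilon^2}\big).
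\end{equation}
The choice $m=\lfloor\epsilon^{-2}\rfloor$ shows that $H\le|\log\epsilon|$.

Condition (A1) implies $\E[\xi_i^2|\F_{i-1}]\le12\epsilon^2$, so that $\tau(t+12m\epsilon^2)\ge\tau(t)+m$. If the conditional variances are nonrandom, so are the first two coordinates of $Z_t$. In that case the data processing inequality gives
\begin{equation}\label{Hdet}
H\le\frac12\log m+\max_kI(X_k;X_{k+m})\qquad\text{for all }1\le m\le n.
\end{equation}
Taking $m=1$, we see that $H$ is then at most the largest Shannon entropy of a state, and at most $\log N$ if there are $N$ states.

\begin{theorem}\label{th1}
Assume (A1), (A2) and (A3). Then inequality \eqref{main} holds for all $\gamma>0$ and $x\in\R$, with $H$ given by \eqref{defH} and $\widehat x$ by \eqref{xhat}. In particular,
\begin{equation}\label{unif}
D(S_n)\le C\big((1+H)\epsilon+\delta\big).
\end{equation}
\end{theorem}

We add some remarks on this theorem.
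\begin{enumerate}
\item Since $H\le|\log\epsilon|$, the theorem implies \eqref{FGL}. For normalized sums of independent variables, the states can be taken constant. Then $H=0$ and the bound is $C(1+x^2)\epsilon\exp\{-\widehat x^2/2\}$, as indicated without proof by Fan, Grama and Liu (2017).

\item If $\delta=0$ and $0\le x\le\epsilon^{-1/3}$, then $x^2-\widehat x^2\le C$, and \eqref{main} gives
\[
\Big|\frac{\P(S_n>x)}{1-\Phi(x)}-1\Big|\le C\big(1+x^3+(1+x)H\big)\epsilon .
\]
For bounded $H$, this is the error in Cram\'er's theorem for independent variables.

\item For random conditional variances, $H$ cannot be replaced by $\max_kI(X_{k-1};X_k)$. Take a martingale with $N$ states from Theorem~\ref{th2} below. Run it in one of $K$ consecutive time slots, chosen uniformly, and let the differences vanish in the other slots. This needs two more states, ``waiting'' and ``finished''. The law of the final sum is unchanged, but every $X_k$ has entropy at most $\log3+K^{-1}\log N$. This is why \eqref{defH} uses the clock $\tau$.
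\end{enumerate}

The next theorem shows that the leading term of \eqref{main} is attained.

\begin{theorem}\label{th2}
For every $x\in\R$ there is a constant $C_x\ge3$ with the following property. If $N$ is an integer and $C_x\le N\le1/\epsilon$, then there exist $n$ and a martingale with $N$ states which satisfies (A1), has $\E[\xi_i^2|\F_{i-1}]=1/n$ for all $i$, and is such that
\[
\big|\P(S_n\le x)-\Phi(x)\big|\ge\big(c_*\log N-C_x\log\log N\big)\,\epsilon\,e^{-x^2/2}.
\]
\end{theorem}

Theorems~\ref{th1} and~\ref{th2}, together with \eqref{Hdet}, determine the worst case.

\begin{corollary}
Let $\Delta(x,\epsilon,N)$ be the supremum of $|\P(S_n\le x)-\Phi(x)|$ over all $n$ and all martingales with $N$ states that satisfy (A1) and have nonrandom conditional variances with sum $1$. For every fixed $x$,
\[
\Delta(x,\epsilon,N)\sim\frac2{\pi\sqrt e}\,e^{-x^2/2}\,\epsilon\log\min\{N,1/\epsilon\}\qquad\text{as }\min\{N,1/\epsilon\}\to\infty .
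\]
\end{corollary}

Thus, in this class and with $\epsilon$ of order $n^{-1/2}$, Bolthausen's rate $n^{-1/2}\log n$ requires a number of states that grows like a power of $n$.

The quantity $H$ restricts the information at all times up to $1/2$. One may ask whether a restriction at a single time is enough. It removes exactly the square root of the logarithm.

\begin{theorem}\label{th3}
Assume (A1), (A2) and (A3), and let $I_*=I(S_{\tau(1/2)};Z_{1/2})$. Then
\begin{equation}\label{cut}
D(S_n)\le C\Big(\epsilon\sqrt{(1+I_*)|\log\epsilon|}+\delta\Big).
\end{equation}
Conversely, let $\epsilon\le c$ and $1\le I_0\le|\log\epsilon|$. There is a martingale satisfying (A1) and (A3), with conditional variances $1/n$, such that $I_*\le I_0$ and $D(S_n)\ge c\,\epsilon\sqrt{I_0|\log\epsilon|}$.
\end{theorem}

\section{Applications in Statistics}\label{sec3}

\subsection{Linear regression}

Consider the model and the least squares estimator
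\[
y_k=\theta\phi_k+\varepsilon_k,\quad1\le k\le n,\qquad\quad
\theta_n=\frac{\sum_{k=1}^n\phi_ky_k}{\|\phi\|^2},
\]
where $\|\phi\|^2=\sum_{k=1}^n\phi_k^2>0$. The noise $(\varepsilon_k,\F_k)$ is a sequence of martingale differences with $\E[\varepsilon_k^2|\F_{k-1}]=\sigma^2>0$. It satisfies (A3) with unobserved states $(X_k)$. The design $(\phi_k)$ is independent of $\F_n$, and its joint law is arbitrary.

\begin{theorem}\label{th4}
Suppose that $|\phi_k|\le\epsilon_1\|\phi\|$ and $|\E[\varepsilon_k^l|\F_{k-1}]|\le\frac12l!\,\epsilon_2^{l-2}\sigma^2$ a.s.\ for all $k$ and all $l\ge2$, and that $\epsilon=\epsilon_1\epsilon_2/\sigma\le1/2$. Let $H_*=\min\{|\log\epsilon|,\max_kI(X_{k-1};X_k)\}$. Then, for all $x\in\R$,
\[
\Big|\P\big((\theta_n-\theta)\|\phi\|\le x\sigma\big)-\Phi(x)\Big|\le C\,(1+H_*+x^2)\,\epsilon\exp\Big\{-\frac{\widehat x^2}2\Big\},
\]
where $\widehat x$ is given by \eqref{xhat} with $\delta=0$.
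\end{theorem}

The corresponding bound of Fan, Grama and Liu (2017) has $(1+x^2)|\log\epsilon|$ in place of $1+H_*+x^2$. Suppose that the design is bounded away from $0$ and $\infty$, that $\epsilon_2/\sigma$ is fixed, and that the shape of the noise distribution switches between $N$ regimes. Then the rate is $(1+\log N)/\sqrt n$. The transition probabilities may depend on $k$ and $n$, may vanish, and may react to the noise itself.

\subsection{Stationary noise}

\begin{theorem}\label{th5}
Let $(\varepsilon_k,\F_k)_{k\ge1}$ be martingale differences with $|\varepsilon_k|\le b$ and $\E[\varepsilon_k^2|\F_{k-1}]=1$. Suppose that they satisfy (A3) with a stationary chain $(X_k)_{k\ge0}$. Then, for all $1\le m\le n$,
\[
D\Big(\frac1{\sqrt n}\sum_{k=1}^n\varepsilon_k\Big)\le C\,b\,\frac{1+\log m+I(X_0;X_m)}{\sqrt n}.
\]
\end{theorem}

For such noise, the rate $n^{-1/2}$ holds as soon as $I(X_0;X_m)$ is finite for one $m$. This covers every countable chain whose stationary law has finite entropy, whatever its mixing rate.

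\section{Proofs of Theorems \ref{th1}, \ref{th2} and \ref{th3}}\label{sec4}

Relations between random variables are understood almost surely. Conditional expectations are computed from regular conditional distributions. Bounds that are continuous in a real parameter therefore hold for all its values simultaneously. We write $\mathcal N$ for a standard normal variable independent of everything else, and $\Ent$ for differential entropy. For the basic facts of information theory, see Cover and Thomas (2006).

\subsection{Auxiliary results}

Put $L=|\log\epsilon|$, $V_k=\langle S\rangle_k$ and $\sigma_k^2=V_k-V_{k-1}$. Each $\tau(t)$ is a stopping time, and $V_{\tau(t)}\le t<V_{\tau(t)+1}$. Set
\[
Y_t=S_{\tau(t)},\qquad \E_t=\E[\,\cdot\,|\F_{\tau(t)}],\qquad
\kappa_t=\frac{\E_t[\xi_{\tau(t)+1}^3]}{3\epsilon\,\sigma_{\tau(t)+1}^2}.
\]
Then $Y_0=0$, $\E[Y_t^2]\le t$ and $|\kappa_t|\le1$. Under (A3), $\sigma_{k+1}^2$ is a function of $(k,X_k)$ and $\kappa_t$ is a function of $Z_t$. The strong Markov property shows that
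\begin{equation}\label{markov}
\text{given $Z_s$, the process $(Z_t,Y_t-Y_s)_{t\ge s}$ is independent of $\F_{\tau(s)}$.}
\end{equation}

By (A1), $\exp\{\mu S_k-\mu^2V_k/(2-2|\mu|\epsilon)\}$ is a supermartingale for $|\mu|\le1/(2\epsilon)$. Since $\sigma_k^2\le12\epsilon^2$, we obtain, for $s\le t$,
\begin{equation}\label{mom}
\E_s\big[e^{\mu(Y_t-Y_s)}\big]\le\exp\Big\{\frac{\mu^2(t-s+12\epsilon^2)}{2(1-|\mu|\epsilon)}\Big\},\qquad
\E_s\big[(Y_t-Y_s)^4\big]\le C(t-s+\epsilon^2)^2 .
\end{equation}
The second bound follows from the first with $\mu=\pm(t-s+12\epsilon^2)^{-1/2}$.

Let $p_h$ be the centered normal density with variance $h$, and let $\varphi=p_1$. Note that
\[
\int|\varphi''(w)|\,dw=4\varphi(1),\qquad 4\varphi(1)\varphi(x)=c_*e^{-x^2/2}.
\]
For a parameter $\lambda\ge0$, define
\[
q_h(z)=h^{-1/2}\exp\big\{\lambda z+\lambda^2h/2-|z+\lambda h|/\sqrt h\big\}.
\]
The identity $p_h(z)=e^{\lambda z+\lambda^2h/2}p_h(z+\lambda h)$ shows that
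\begin{equation}\label{env}
|p_h^{(j)}(z)|\le C(\lambda+h^{-1/2})^jq_h(z),\qquad0\le j\le5 .
\end{equation}

The next three lemmas use only (A1) and (A2), and are proved in the Appendix. For $\lambda=0$ and bounded differences, small ball estimates of type \eqref{ball} are due to Lee, Peres and Smart (2016) and Armstrong and Zeitouni (2016).

\begin{lemma}\label{lemloc}
There is an absolute constant $A\ge10$ with the following property. Let $A\epsilon(1+\lambda^3)\le1$, $0\le s\le b<1-\delta^2$, $h\ge A^2\epsilon^2$ and $z\in\R$. Put $v=b-s+h$ and $R=v^{-1/2}\exp\{\lambda(Y_s-z)+\lambda^2v/2\}$. Then
\begin{align}
\E_s[q_h(Y_b-z)]&\le CR,\label{ball}\\
\big|\E_s[p_h(Y_b-z)]-p_v(Y_s-z)\big|&\le C\epsilon(1+\lambda^3+h^{-1/2})R.\label{llt}
\end{align}
\end{lemma}

Put $\rho=A(\epsilon+\delta)$. The main work concerns the range
\begin{equation}\label{range}
0\le x\le\sqrt L,\qquad\delta\le\epsilon L,\qquad\epsilon\le\epsilon_0 .
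\end{equation}
Here $\epsilon_0$ is small enough that \eqref{range} implies $A\epsilon(1+x^3)\le1$ and $\rho\le1/(2+2x)$. Define
\[
w_{s,r}(y)=\frac{y+Y_{1-r^2}-Y_s-x}{r},\qquad
a(r)=\frac1{r\varphi(x)}\,\E\Big[\kappa_{1-r^2}\,\varphi''\Big(\frac{Y_{1-r^2}-x}r\Big)\Big].
\]
The number $a(r)$ is the contribution of the scale $r$ to the error.

\begin{lemma}\label{lemdec}
In the range \eqref{range}, we have $|a(r)|\le C(1+xr)^2$ for $\rho\le r\le1$, and
\[
\Big|\P(S_n>x)-\big(1-\Phi(x)\big)-\epsilon\varphi(x)\int_\rho^1a(r)\frac{dr}r\Big|\le C(\epsilon+\delta)\varphi(x).
\]
The same holds with $\P(S_n\ge x)$ in place of $\P(S_n>x)$.
\end{lemma}

\begin{lemma}\label{lempsi}
In the range \eqref{range}, let $0\le s\le1/2$, $\rho\le r\le1/(2+2x)$ and $y\in\R$. Then
\begin{equation}\label{ball2}
\E_s\big[e^{-2|w_{s,r}(y)|}\big]\le Cre^{xy}\varphi(x).
\end{equation}
If $\psi$ is Lipschitz and $|\psi(w)|+|\psi'(w)|\le Ce^{-3|w|}$ a.e., then
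\begin{equation}\label{llt2}
\Big|\frac1r\E_s\big[\psi(w_{s,r}(y))\big]-p_{1-s}(y-x)\int\psi\Big|\le C\Big(\sqrt{\epsilon/r}+(1+x)r\Big)e^{xy}\varphi(x).
\end{equation}
\end{lemma}

Outside the range \eqref{range}, known results suffice. Fan, Grama and Liu (2013, Theorems 2.1 and 2.2) proved under (A1) and (A2) that, for an absolute constant $\alpha_0>0$,
\begin{equation}\label{known1}
\Big|\log\frac{\P(S_n>x)}{1-\Phi(x)}\Big|\le C\big(x^3\epsilon+x^2\delta^2+(1+x)(\epsilon L+\delta)\big),\qquad0\le x\le\frac{\alpha_0}\epsilon,\quad\delta\le\alpha_0 .
\end{equation}
Their strengthened form of de la Pe\~na's inequality (2017, Section 2) gives
\begin{equation}\label{known2}
\P(S_n>x)\le C\Big(\frac1{1+\widehat x}+x^2\epsilon+x\delta^2+\epsilon L+\delta\Big)e^{-\widehat x^2/2},\qquad x\ge0 .
\end{equation}
Both are stated for trivial $\F_0$, and they extend to our setting by conditioning on $X_0$. Together they yield
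\begin{equation}\label{known}
\big|\P(S_n\le x)-\Phi(x)\big|\le C\big((x^2+L)\epsilon+(1+x)\delta\big)e^{-\widehat x^2/2},\qquad x\ge0 .
\end{equation}
Indeed, recall that $1-\Phi(x)\le Ce^{-x^2/2}/(1+x)$. If $x^3\epsilon\le\alpha_0^3$ and $(1+x)\delta\le\alpha_0$, the right side of \eqref{known1} is bounded, and \eqref{known} follows. Otherwise $1/(1+\widehat x)\le C(x^2\epsilon+(1+x)\delta)$. In that case $1-\Phi(x)$ and, by \eqref{known2}, $\P(S_n>x)$ are both bounded by the right side of \eqref{known}.

\subsection{Proof of Theorem \ref{th1}}

It is enough to treat $0<\gamma\le1/4$ and to obtain the coefficient $(1+C\gamma)c_*$. The martingale $-S$ has the same memory as $S$, and the bound is continuous in $x$, so we may assume $x\ge0$. We let $\epsilon_0$ depend on $\gamma$. If \eqref{range} fails, then $\epsilon L\le C_\gamma(1+x^2)\epsilon+\delta$, and \eqref{known} proves the claim.

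Assume \eqref{range} from now on, and fix $m$ with $H_m<\infty$. By Lemma~\ref{lemdec} and the inequality $\widehat x\le x$, it remains to prove that
\begin{equation}\label{goal}
\int_\rho^1|a(r)|\frac{dr}r\le4\varphi(1)(1+C\gamma)\Big(\frac12\log m+H_m\Big)+C_\gamma(1+x^2).
\end{equation}

We first divide the memory among the scales. Let $\eta\in(0,1/2)$ be a constant depending only on $\gamma$, to be fixed in Lemma~\ref{lemvar}. Put
\[
\ell_0=\sqrt{12m}\,\epsilon,\qquad r_0=\max\{\ell_0,\rho\}/\eta .
\]
For $t\le1/2$ and $\ell_0/\eta\le\ell\le\sqrt t$, define
\[
i(t,\ell)=I(Z_{t-\eta^2\ell^2};Z_t)-I(Z_{t-\ell^2};Z_t),
\]
and set $i(t,\ell)=0$ for other $\ell$. By \eqref{markov}, $I(Z_s;Z_t)$ is monotone in each of $s\le t$, and hence Lebesgue measurable. In particular, $f(\ell)=I(Z_{t-\ell^2};Z_t)$ is nonincreasing on $[\ell_0,\sqrt t]$, with values in $[0,H_m]$. Thus $i\ge0$. When $\ell_0/\eta\le\sqrt t$,
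\[
\int_0^\infty i(t,\ell)\frac{d\ell}\ell=\int_{\ell_0}^{\eta\sqrt t}f(\ell)\frac{d\ell}\ell-\int_{\ell_0/\eta}^{\sqrt t}f(\ell)\frac{d\ell}\ell\le H_m|\log\eta| .
\]
Consequently, for every $0<s\le1/2$,
\begin{equation}\label{budget}
J(s,\ell):=\frac1{s|\log\eta|}\int_0^si(t,\ell)\,dt\qquad\text{satisfies}\qquad\int_0^\infty J(s,\ell)\frac{d\ell}\ell\le H_m .
\end{equation}

The next lemma says that if $J(s,\ell)$ is small, then observing the states at intervals $\ell^2$ leaves a fixed fraction of the variance of $Y_s$ unexplained.

\begin{lemma}\label{lemvar}
Let $s\le1/2$, $\ell\ge r_0$ and $\ell^2\le\gamma s/2$, and put $M=\lfloor s/\ell^2\rfloor-1$. There is a partition $0=t_{-1}\le t_0<\dots<t_M\le t_{M+1}=s$, with mesh at most $2\ell^2$, such that
\[
\P\big(\Var(Y_s|\mathcal K)<\gamma\eta^2s/4\big)\le(1-\gamma)^{-3}J(s,\ell)+C_\gamma\ell^2/s,
\]
where $\mathcal K=\sigma(Z_{t_{-1}},\dots,Z_{t_{M+1}})$.
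\end{lemma}

\begin{proof}
Note that $M\ge(1-\gamma)s/\ell^2$. Take $t_j=u+j\ell^2$ for $0\le j\le M$. Averaging over $u\in[0,\ell^2]$, we find a value of $u$ for which
\begin{equation}\label{shift}
\sum_{j=1}^Mi(t_j,\ell)\le\frac1{\ell^2}\int_0^si(t,\ell)\,dt\le\frac{M|\log\eta|}{1-\gamma}J(s,\ell).
\end{equation}
Let $W_j=Y_{t_j}-Y_{t_{j-1}}$. By \eqref{markov}, the $W_j$ are conditionally independent given $\mathcal K$, and the conditional law of $W_j$ depends only on $(Z_{t_{j-1}},Z_{t_j})$. Put
\[
v_j=\Var(W_j|Z_{t_{j-1}},Z_{t_j}),\qquad\bar v_j=\E[v_j|Z_{t_{j-1}}].
\]
Then $\Var(Y_s|\mathcal K)\ge\sum_{j=1}^Mv_j$. Call an index $1\le j\le M$ \emph{resolved} if $\bar v_j\le\eta^2\ell^2$. This event depends only on $Z_{t_{j-1}}$.

Fix $j$, and set $t'=t_j-\eta^2\ell^2$ and $W'=Y_{t'}-Y_{t_{j-1}}+\eta\ell\mathcal N$. Condition on a value of $Z_{t_{j-1}}$ for which $j$ is resolved. Since $\eta\ell\ge A\epsilon$, inequality \eqref{ball} with $\lambda=0$ shows that the density of $W'$ is at most $C/\ell$. Hence $\Ent(W')\ge\log\ell-C$.

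On the other hand, $W'-W_j$ has second moment at most $C\eta^2\ell^2$, by \eqref{mom}. Since $j$ is resolved, a function of $Z_{t_j}$ predicts $W'$ with mean square error at most $C\eta^2\ell^2$. The normal law maximizes entropy for a given variance, so $\Ent(W'|Z_{t_j})\le\log(\eta\ell)+C$. Under this conditioning, therefore, $I(W';Z_{t_j})\ge|\log\eta|-C_0$, where $C_0$ is absolute. Averaging over $Z_{t_{j-1}}$ gives
\[
(|\log\eta|-C_0)\,\P(j\text{ is resolved})\le I(W';Z_{t_j}|Z_{t_{j-1}})\le I(Z_{t'};Z_{t_j}|Z_{t_{j-1}})=i(t_j,\ell).
\]
The last two steps are data processing and the chain rule. They apply because $(W',Z_{t_{j-1}})$ and $Z_{t_j}$ are independent given $Z_{t'}$.

Now fix $\eta$ so that $C_0\le\gamma|\log\eta|$. By \eqref{shift}, the expected number of resolved indices is at most $(1-\gamma)^{-2}MJ(s,\ell)$. By Markov's inequality, their number exceeds $(1-\gamma)M$ with probability at most $(1-\gamma)^{-3}J(s,\ell)$. When it does not,
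\[
\sum_{j=1}^M\bar v_j\ge\gamma M\eta^2\ell^2\ge\gamma\eta^2s/2 .
\]
Finally, the $v_j-\bar v_j$ are martingale differences, and $\E[v_j^2]\le\E[W_j^4]\le C\ell^4$. By Chebyshev's inequality, $|\sum_{j=1}^M(v_j-\bar v_j)|$ exceeds $\gamma\eta^2s/4$ with probability at most $C_\gamma\ell^2/s$.
\end{proof}

The unexplained variance averages out the oscillation of $\varphi''$ in $a(r)$. Put $r_2=\gamma(2+2x)^{-2}$.

\begin{lemma}\label{lemscale}
If $r_0\le\ell\le r\le s\le r_2$, then
\[
|a(r)|\le4\varphi(1)(1-\gamma)^{-3}J(s,\ell)+C_\gamma\Big(\sqrt{\epsilon/r}+\frac\ell r+(1+x)\sqrt s\Big).
\]
\end{lemma}

\begin{proof}
Consider the random function
\[
G(y)=\frac1{\varphi(x)}\E_s\big[\kappa_{1-r^2}\,\varphi'(w_{s,r}(y))\big].
\]
By \eqref{markov} it is determined by $Z_s$, and $a(r)=\E[G'(Y_s)]$. By \eqref{ball2},
\[
|G^{(j)}(y)|\le Cr^{1-j}e^{xy},\qquad j=0,1,2 .
\]
Apply \eqref{llt2} to $\psi=|\varphi''|$, and use $p_{1-s}(y-x)\le(1-s)^{-1/2}e^{xy}\varphi(x)$. This gives the more precise bound
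\begin{equation}\label{Gsharp}
|G'(y)|\le\Big(4\varphi(1)+C\sqrt{\epsilon/r}+C(1+x)s\Big)e^{xy}.
\end{equation}
Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $g(y)=\chi((1+x)y)G(y)$. Since $(1+x)r\le1$, we have $\|g^{(j)}\|_\infty\le Cr^{1-j}$ for $j=0,1,2$.

Lemma~\ref{lemvar} applies because $\ell^2\le s^2\le\gamma s/4$. In its notation, let $\Sigma^2=\Var(Y_s|\mathcal K)$ and $B=\{\Sigma^2<\gamma\eta^2s/4\}$. Write
\[
a(r)=\E[G'(Y_s)\1_B]+\E[(G'-g')(Y_s)\1_{B^c}]+\E[g'(Y_s)\1_{B^c}]=:T_1+T_2+T_3 .
\]
By \eqref{mom}, $\E[e^{2x|Y_s|}]\le C$. Hence $\E|e^{xY_s}-1|\le Cx\sqrt s$, and \eqref{Gsharp} yields
\[
|T_1|\le4\varphi(1)\P(B)+C\big(\sqrt{\epsilon/r}+(1+x)\sqrt s\big).
\]
By the Cauchy-Schwarz and Chebyshev inequalities,
\[
|T_2|\le C\,\E\big[(1+e^{xY_s})\1_{\{(1+x)|Y_s|\ge1\}}\big]\le C(1+x)\sqrt s .
\]

Given $\mathcal K$, the function $g$ is fixed and $Y_s$ is the sum of the independent variables $W_0,\dots,W_{M+1}$. We use the basic computation of Stein (1972). Let $\overline W_j=W_j-\E[W_j|\mathcal K]$. Expand $g$ and $g'$ about $Y_s-\overline W_j$, which is conditionally independent of $\overline W_j$, and sum over $j$. We get
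\[
\Big|\E\Big[g(Y_s)\sum_j\overline W_j\,\Big|\,\mathcal K\Big]-\Sigma^2\,\E[g'(Y_s)|\mathcal K]\Big|\le\frac32\|g''\|_\infty\sum_j\E\big[|\overline W_j|^3\big|\mathcal K\big].
\]
The first term on the left is at most $\|g\|_\infty\Sigma$ in absolute value. Moreover, $\sum_j\E|\overline W_j|^3\le Cs\ell$ by \eqref{mom}. Dividing by $\Sigma^2$ on $B^c$ and taking expectations, we obtain
\[
|T_3|\le C_\gamma\big(r/\sqrt s+\ell/r\big)\le C_\gamma\big(\sqrt s+\ell/r\big).
\]
The claim follows from the bound on $\P(B)$ in Lemma~\ref{lemvar}, since $\ell^2/s\le s$.
\end{proof}

We now prove \eqref{goal}. Put $r_1=\epsilon^{\gamma^2}$. We take $\epsilon_0$ so small that \eqref{range} implies $\rho/\eta\le\epsilon^\gamma$ and $r_1\le r_2$. By Lemma~\ref{lemdec}, the interval $[r_2,1]$ contributes at most $C_\gamma(1+x^2)$ to the integral. By \eqref{llt2} with $s=y=0$,
\begin{equation}\label{crude}
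|a(r)|\le4\varphi(1)+C\big(\sqrt{\epsilon/r}+(1+x)r\big),\qquad\rho\le r\le r_2 .
\end{equation}
If $r_0>\epsilon^\gamma$, then $\ell_0>\eta\epsilon^\gamma$, so $\frac12\log m\ge(1-\gamma)L-C_\gamma$. In this case \eqref{goal} follows by integrating \eqref{crude}.

Suppose that $r_0\le\epsilon^\gamma$. We split $[\rho,r_2]$ into three intervals. Since $\log(r_0/\rho)\le\frac12\log m+|\log\eta|$, inequality \eqref{crude} gives
\[
\int_\rho^{r_0}|a(r)|\frac{dr}r\le4\varphi(1)\cdot\frac12\log m+C_\gamma .
\]
For $r_0\le r\le r_1$, use Lemma~\ref{lemscale} with $s=r_1$ and $\ell=r_0^\gamma r^{1-\gamma}$. Then $d\ell/\ell=(1-\gamma)\,dr/r$ and $\ell/r=(r_0/r)^\gamma$. Also $(1+x)\sqrt{r_1}\,L\le C_\gamma$. By \eqref{budget},
\[
\int_{r_0}^{r_1}|a(r)|\frac{dr}r\le4\varphi(1)(1-\gamma)^{-4}H_m+C_\gamma .
\]
For $r_1\le r\le r_2$, take $s=r$. Since $\log(r_1^2/r_0)\ge\gamma L/2$, inequality \eqref{budget} provides $\ell\in[r_0,r_1^2]$ with $J(r,\ell)\le2H_m/(\gamma L)$. For this $\ell$ we have $\ell/r\le r$, and Lemma~\ref{lemscale} gives
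\[
|a(r)|\le\frac{CH_m}{\gamma L}+C_\gamma\big(\sqrt{\epsilon/r}+(1+x)\sqrt r\big).
\]
As $\log(r_2/r_1)\le\gamma^2L$, this interval contributes at most $C\gamma H_m+C_\gamma$. Adding the contributions proves \eqref{goal}, and hence \eqref{main}. Inequality \eqref{unif} follows because $(1+x^2)e^{-\widehat x^2/2}\le C$. \qed

\subsection{Proof of Theorem \ref{th2}}

As in Bolthausen (1982), the skewness of a step depends on the current position. Our martingale, however, remembers its position only modulo a small period. By symmetry and the last assertion of Lemma~\ref{lemdec}, we may assume $x\ge0$. We take $N$ large in terms of $x$. Then \eqref{range} holds with $\delta=0$.

Let $\nu=\lceil\log N\rceil$, and let $n\ge\nu/(9\epsilon^2)$ be even. The centered law on $\{-3\epsilon/\nu,3\epsilon\}$ has variance $9\epsilon^2/\nu\ge1/n$. Mixing it with the point mass at $0$, we get a centered law $Q$ with variance $1/n$ and third moment $3\epsilon(1-1/\nu)/n$. Let $Q^-$ be its reflection. Martingale differences bounded by $3\epsilon$ satisfy (A1), because $3^{k-2}\le k!/2$ for $k\ge2$.

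Put $\Pi=3N\epsilon/\nu$. For large $N$ we have $\rho\le\Pi\le3/\nu\le1/(2+2x)$. Given the past, let $\xi_{k+1}$ have law $Q$ if
\[
\operatorname{dist}(S_k-x,\Pi\mathbf Z)>\sqrt{1-k/n},
\]
and law $Q^-$ otherwise. Since $S_k\in(3\epsilon/\nu)\mathbf Z$, the variable $X_k=S_k\bmod\Pi$ takes at most $N$ values, and (A3) holds.

Let $\rho\le r\le\Pi$, $t=1-r^2$, $k=\tau(t)$ and $w=(Y_t-x)/r$. Then $|\kappa_t|=1-1/\nu$ and $r^2\le1-k/n\le r^2+9\epsilon^2$. So $\kappa_t$ has the sign of $\varphi''(w)=(w^2-1)\varphi(w)$, unless $|w|>\Pi/(2r)$ or $1\le w^2\le1+9\epsilon^2/r^2$. In all cases,
\[
\kappa_t\varphi''(w)\ge(1-1/\nu)|\varphi''(w)|-C\big(r/\Pi+\epsilon/r\big)e^{-2|w|}.
\]
Lemma~\ref{lempsi} with $s=y=0$ gives
\[
a(r)\ge4\varphi(1)(1-1/\nu)-C\big(\sqrt{\epsilon/r}+r/\Pi\big),\qquad\rho\le r\le\Pi .
\]
For $r>\Pi$, the variable $\kappa_{1-r^2}$ is constant. Since $\int\varphi''=0$, inequality \eqref{llt2} gives $|a(r)|\le C(\sqrt{\epsilon/r}+(1+x)r)$ for $\Pi<r\le1/(2+2x)$. For larger $r$ we have $|a(r)|\le C_x$. Therefore
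\[
\int_\rho^1a(r)\frac{dr}r\ge4\varphi(1)\Big(1-\frac1\nu\Big)\log\frac{3N}{A\nu}-C_x\ge4\varphi(1)\log N-C_x\log\log N .
\]
Lemma~\ref{lemdec} completes the proof. \qed

\subsection{Proof of Theorem \ref{th3}}

\emph{Upper bound.} As before, \eqref{known} and symmetry reduce the problem to the range \eqref{range}. By Lemma~\ref{lemdec}, it is enough to bound $\varphi(x)\int_\rho^{1/2}|a(r)|\,dr/r$.

Let $s=1/2$ and $U_h=Y_s+\sqrt h\,\mathcal N$. Let $f_h$ be the conditional density of $U_h$ given $Z_s$, and let $F(h)=\E\int(f_h')^2/f_h$ be its mean Fisher information. For $\rho\le r\le1/2$, put
\[
G(y)=r^2\,\E_s\big[\kappa_{1-r^2}\,p_{r^2/2}'(y+Y_{1-r^2}-Y_s-x)\big].
\]
This function is determined by $Z_s$, and $\varphi(x)a(r)=\E[G'(U_{r^2/2})]$. With $\lambda=0$ we have $|p'_{r^2/2}|\le Cq_{r^2}/r$, so \eqref{ball} gives $\|G\|_\infty\le Cr$. Integrating by parts, we find
\[
\varphi(x)|a(r)|\le Cr\,\E\int|f_{r^2/2}'|\le Cr\sqrt{F(r^2/2)} .
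\]
De Bruijn's identity states that the derivative in $h$ of the entropy of $Y+\sqrt h\,\mathcal N$ is half its Fisher information, for every square integrable $Y$; see Barron (1986). Applied conditionally on $Z_s$, it gives
\[
\int_\rho^{1/2}r^2F(r^2/2)\frac{dr}r=2\Ent(U_{1/8}|Z_s)-2\Ent(U_{\rho^2/2}|Z_s).
\]
The first entropy is at most $C$, because $\E[U_{1/8}^2]\le1$. By \eqref{ball}, the density of $U_{\rho^2/2}$ is at most $C$. Hence
\[
\Ent(U_{\rho^2/2}|Z_s)=\Ent(U_{\rho^2/2})-I(U_{\rho^2/2};Z_s)\ge-C-I_* .
\]
The Cauchy-Schwarz inequality now gives $\varphi(x)\int_\rho^{1/2}|a(r)|\,dr/r\le C\sqrt{(1+I_*)L}$. This proves \eqref{cut}.

\medskip
\emph{Lower bound.} We pass a small amount of information about every scale through the time $1/2$. Take $n$ and $Q$ as in the preceding subsection, but with $\nu=2$. Mixtures of $Q$ and $Q^-$ realize every value of $\kappa$ in $[-1/2,1/2]$. In the first $n/2$ steps use $\kappa=0$, and put $X_k=S_k$ for $k<n/2$.

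Let $M=\lceil L\rceil$ and $\alpha=\sqrt{I_0/M}\le1$. At step $n/2$, draw angles $\Theta_1,\dots,\Theta_M$, conditionally independent given the past and $\xi_{n/2}$, with densities
\[
\frac1{2\pi}\big(1+\alpha\cos(u-e^jY_{1/2})\big),\qquad0\le u<2\pi,\quad j=1,\dots,M .
\]
For $k\ge n/2$, put $X_k=(\Theta_1,\dots,\Theta_M,S_k-S_{n/2})$. In step $k+1$, use
\[
\kappa=-\tfrac12\cos\big(\Theta_j+e^j(S_k-S_{n/2})\big)\qquad\text{if }e^{-j}<\sqrt{1-k/n}\le e^{1-j}\text{ with }j\le M,
\]
and use $\kappa=0$ if there is no such $j$. Conditions (A1) and (A3) hold. The relative entropy of each of the above densities with respect to the uniform law is at most its $\chi^2$ divergence, which is $\alpha^2/2$. Hence $I_*\le M\alpha^2/2\le I_0$.

Take $x=0$, $\rho\le r\le1/2$ and $t=1-r^2$. The index $j$ that corresponds to $k=\tau(t)$ is nonrandom and at most $M$, and $\omega=e^jr$ lies in $[1/2,e]$. We have
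\[
\kappa_t=-\tfrac12\cos\big(\Theta_j-e^jY_{1/2}+\omega Y_t/r\big).
\]
Apply \eqref{llt2}, with $s=1/2$ and $y=Y_{1/2}$, to the functions $\cos(\omega w)\varphi''(w)$ and $\sin(\omega w)\varphi''(w)$. Their integrals are $-\omega^2e^{-\omega^2/2}$ and $0$. Since $\E[\cos(\Theta_j-e^jY_{1/2})|Y_{1/2}]=\alpha/2$, we obtain
\[
\varphi(0)a(r)\ge\frac\alpha4\,\omega^2e^{-\omega^2/2}\,\E[p_{1/2}(Y_{1/2})]-C\big(\sqrt{\epsilon/r}+r\big).
\]
By Jensen's inequality, $\E[p_{1/2}(Y_{1/2})]\ge(\pi e)^{-1/2}$. Lemma~\ref{lemdec} therefore gives $D(S_n)\ge\epsilon(c\alpha L-C)$. As $\alpha L\ge c\sqrt{I_0L}$ and $I_0\ge1$, the claim follows for small $\epsilon$. \qed

\section{Proofs of Theorems \ref{th4} and \ref{th5}}\label{sec5}

\noindent\emph{\textbf{Proof of Theorem \ref{th4}.}}
Condition on the design, which does not change the law of $(\varepsilon_k,X_k)$. The variables $\xi_k=\phi_k\varepsilon_k/(\sigma\|\phi\|)$ are then martingale differences with sum $(\theta_n-\theta)\|\phi\|/\sigma$. Their conditional variances $\phi_k^2/\|\phi\|^2$ are nonrandom and add up to $1$. They satisfy (A1) with $\epsilon=\epsilon_1\epsilon_2/\sigma$, and (A3) with the states $X_k$. By \eqref{Hdet} and $H\le|\log\epsilon|$, their memory is at most $H_*$. Apply Theorem~\ref{th1} and average over the design. \qed

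\medskip
\noindent\emph{\textbf{Proof of Theorem \ref{th5}.}}
Put $\epsilon=b/(3\sqrt n)$. The claim is trivial if $\epsilon>1/2$. Otherwise the variables $\varepsilon_k/\sqrt n$ satisfy (A1), and (A2) with $\delta=0$. Combine \eqref{Hdet} and \eqref{unif}. \qed

\appendix
\section{Proofs of Lemmas \ref{lemloc} - \ref{lempsi}}

We begin with a form of Lindeberg's expansion. Write $\beta_h=\lambda+h^{-1/2}$ and $p_h^{(-1)}(y)=\Phi(y/\sqrt h)$. Primes denote derivatives in the space variable.

\begin{lemma}\label{lemlind}
Assume (A1) and (A2). Let $\lambda\epsilon\le1/4$, $0\le s\le b<1-\delta^2$ and $T\ge b+100\epsilon^2$. For $j\in\{-1,0\}$, put $u(t,y)=p^{(j)}_{T-t}(y-z)$ and $Q_t=\E_s[q_{T-t}(Y_t-z)]$. Then
\begin{multline*}
\Big|\E_s[u(b,Y_b)]-u(s,Y_s)-\frac\epsilon2\int_s^b\E_s[\kappa_tu'''(t,Y_t)]\,dt\Big|\\
\le C\epsilon^2\Big(\int_s^b\beta_{T-t}^{4+j}Q_t\,dt+\beta_{T-b}^{2+j}(Q_s+Q_b)\Big).
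\end{multline*}
\end{lemma}

\begin{proof}
Let $h\ge100\epsilon^2$, so that $\epsilon\beta_h\le1/2$. If $|h'-h|\le12\epsilon^2$ and $0\le i\le5$, then $|p_{h'}^{(i)}(y)|\le Ch^{-(i+1)/2}e^{-|y|/\sqrt h}$. Differentiating the identity $p_{h'}(y)=e^{\lambda y+\lambda^2h'/2}p_{h'}(y+\lambda h')$, we deduce that
\begin{equation}\label{env2}
|p_{h'}^{(i)}(y+w)|\le C\beta_h^i\,q_h(y)\,e^{|w|/(2\epsilon)} .
\end{equation}
Also, $e^{|y|}\le2\cosh y$ and (A1) for even powers give
\begin{equation}\label{four}
\E\big[\xi_{k+1}^4e^{|\xi_{k+1}|/(2\epsilon)}\big|\F_k\big]\le C\epsilon^2\sigma_{k+1}^2 .
\end{equation}

On the event $\{\tau(t)=k\}$, define
\[
\Lambda_t=\frac{\E[u(V_{k+1},S_{k+1})|\F_k]-u(V_k,S_k)}{\sigma_{k+1}^2},\qquad
\widetilde u_t=u(V_k,S_k)+(t-V_k)\Lambda_t .
\]
A step with zero conditional variance changes neither $V$ nor $S$. Hence
\[
\widetilde u_b-\widetilde u_s-\int_s^b\Lambda_t\,dt=\sum_{\tau(s)<k\le\tau(b)}\big(u(V_k,S_k)-\E[u(V_k,S_k)|\F_{k-1}]\big).
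\]
The right side has conditional mean zero given $\F_{\tau(s)}$.

Fix $t$, and write $k=\tau(t)$, $\beta=\beta_{T-t}$ and $q=q_{T-t}(Y_t-z)$. Both $V_k$ and $V_{k+1}$ are $\F_k$-measurable and lie within $12\epsilon^2$ of $t$. Taylor's formula in space, with \eqref{env2} and \eqref{four}, gives
\[
\E[u(V_{k+1},S_{k+1})|\F_k]=\Big(u+\frac{\sigma_{k+1}^2}2u''+\frac{\epsilon\sigma_{k+1}^2}2\kappa_tu'''\Big)(V_{k+1},S_k)+O\big(\epsilon^2\sigma_{k+1}^2\beta^{4+j}q\big).
\]
Since $\partial_tu=-u''/2$, Taylor's formula in time gives
\[
u(V_k,S_k)=\Big(u+\frac{\sigma_{k+1}^2}2u''\Big)(V_{k+1},S_k)+O\big(\sigma_{k+1}^4\beta^{4+j}q\big)
\]
and $u'''(V_{k+1},S_k)=u'''(t,Y_t)+O(\epsilon^2\beta^{5+j}q)$. As $\epsilon\beta\le1/2$, it follows that
\[
\Big|\Lambda_t-\frac\epsilon2\kappa_tu'''(t,Y_t)\Big|\le C\epsilon^2\beta^{4+j}q,\qquad
|\widetilde u_t-u(t,Y_t)|\le C\epsilon^2\beta^{2+j}q .
\]
Inserting these bounds in the identity above proves the lemma.
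\end{proof}

\noindent\emph{\textbf{Proof of Lemma \ref{lemloc}.}}
For the given martingale and the given $\lambda$, let $K$ be the least constant such that $\E_s[q_h(Y_b-z)]\le KR$ for all admissible $s,b,h,z$. It is finite, by \eqref{mom} and the bounds $q_h(y)\le h^{-1/2}e^{\lambda y+\lambda^2h/2}$ and $v/h\le1+\epsilon^{-2}$.

Apply Lemma~\ref{lemlind} with $j=0$ and $T=b+h$. Since $(t-s)+(T-t)=v$, we have $Q_t\le KR$ for all $t\in[s,b]$. Bounding $u'''$ by \eqref{env}, we obtain
\begin{equation}\label{boot}
\big|\E_s[p_h(Y_b-z)]-p_v(Y_s-z)\big|\le CKR\Big(\epsilon\int_s^b\beta_{T-t}^3\,dt+\epsilon^2\beta_h^2\Big)\le C_1K\epsilon(1+\lambda^3+h^{-1/2})R .
\end{equation}
As $p_v(Y_s-z)\le R$, this shows that $\E_s[p_h(Y_b-z)]\le(1+2C_1K/A)R$. Next,
\[
\int p_h(y-w)\,e^{\lambda w-|w|/\sqrt h}\frac{dw}{\sqrt h}
=\frac{e^{\lambda y+\lambda^2h/2}}{\sqrt h}\,\E\big[e^{-|y+\lambda h+\sqrt h\mathcal N|/\sqrt h}\big]\ge c\,q_h(y).
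\]
Take $y=Y_b-z$, and note that replacing $z$ by $z+w$ multiplies $R$ by $e^{-\lambda w}$. We conclude that $K\le C_2(1+2C_1K/A)$, where $C_1$ and $C_2$ do not depend on $A$. The choice $A=\max\{10,4C_1C_2\}$ gives $K\le2C_2$. This is \eqref{ball}, and \eqref{llt} follows from \eqref{boot}. \qed

\medskip
In the remaining proofs we take $\lambda=x$. By \eqref{ball}, for $0\le s\le1/2$ and $\rho\le r\le\sqrt{1-s}$,
\begin{equation}\label{ball3}
\E_s\big[q_{r^2}\big(r\,w_{s,r}(y)\big)\big]\le Ce^{xy}\varphi(x).
\end{equation}
If $xr\le1$, then $e^{-2|w|}\le e\,r\,q_{r^2}(rw)$. So \eqref{ball3} implies \eqref{ball2}.

\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{lemdec}.}}
We have $\varphi(x)a(r)=r^2\E[\kappa_{1-r^2}\,p''_{r^2}(Y_{1-r^2}-x)]$. The bound on $a(r)$ therefore follows from \eqref{env} and \eqref{ball3}.

Apply Lemma~\ref{lemlind} with $j=-1$, $z=x$, $T=1$, $s=0$ and $b=1-\rho^2$. Here $u(0,0)=1-\Phi(x)$ and $Q_t\le C\varphi(x)$. After the substitution $t=1-r^2$, we get
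\[
\Big|\E[u(b,Y_b)]-\big(1-\Phi(x)\big)-\epsilon\varphi(x)\int_\rho^1a(r)\frac{dr}r\Big|\le C\epsilon^2(1+x^3+\rho^{-1})\varphi(x)\le C\epsilon\varphi(x).
\]
Moreover, $V_n-V_{\tau(b)}\le\rho^2+\delta^2+12\epsilon^2\le2\rho^2$. The supermartingale used for \eqref{mom} gives $\E_b[e^{\pm2(S_n-Y_b)/\rho}]\le C$. Hence each of $\E_b[\1_{\{S_n>x\}}]$, $\E_b[\1_{\{S_n\ge x\}}]$ and $u(b,Y_b)$ differs from $\1_{\{Y_b>x\}}$ by at most $Ce^{-2|Y_b-x|/\rho}$. By \eqref{ball2}, this quantity has expectation at most $C\rho\varphi(x)$. \qed

\medskip
\noindent\emph{\textbf{Proof of Lemma \ref{lempsi}.}}
Only \eqref{llt2} remains to be proved. Let $\vartheta=\sqrt{A\epsilon/r}\le1$ and $\psi_\vartheta=\psi*p_{\vartheta^2}$. Then $|\psi(w)-\psi_\vartheta(w)|\le C\vartheta e^{-2|w|}$. By \eqref{ball2}, we may replace $\psi$ by $\psi_\vartheta$ at a cost of $C\vartheta e^{xy}\varphi(x)$. With $h=\vartheta^2r^2\ge A^2\epsilon^2$, we have
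\[
\frac1r\psi_\vartheta\Big(\frac\zeta r\Big)=\int\psi(w)\,p_h(\zeta-rw)\,dw .
\]
Apply \eqref{llt} with $b=1-r^2$ and $z=x+Y_s-y+rw$. Here $v=1-s-r^2+h\in[1/4,1]$ and $R\le Ce^{xy+|w|}\varphi(x)$. Since $x^2\le L$, we also have $\epsilon(1+x^3+h^{-1/2})\le C\sqrt{\epsilon/r}$. Therefore
\[
\Big|\frac1r\E_s\big[\psi(w_{s,r}(y))\big]-\int\psi(w)\,p_v(y-x-rw)\,dw\Big|\le C\sqrt{\epsilon/r}\;e^{xy}\varphi(x).
\]
Finally, \eqref{env} and the mean value theorem, in space and in the variance, give
\[
\big|p_v(y-x-rw)-p_{1-s}(y-x)\big|\le C(1+x)r(1+|w|)\,e^{xy+|w|}\varphi(x).
\]
Integration against $|\psi(w)|$ completes the proof. \qed

\end{document}
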